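# Scale Drift in Mixed-Precision CP Tensor Decomposition and the Critical Learning-Rate Exponent $1-1/m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-precision methods for CP decomposition round the Khatri–Rao product inside the stochastic gradient. We ask whether the rounded gradient still vanishes near the least-squares solution when the tensor is not exactly of low rank. For order $m\ge3$ and columnwise rounding to nearest, it typically does not, however many bits are used. If the iterates stay near the solution, then in every rank-one term one factor collapses and the others diverge. This produces a sharp threshold for learning rates proportional to $s^{-\beta}$. Let $\varepsilon$ be the rounding unit and $\sigma$ the noise level. If $\beta>1-1/m$, the rank-one terms converge locally with error $O(\varepsilon\sigma)$. If $\beta<1-1/m$, errors of order at least $\min\{\varepsilon,\sqrt{\varepsilon\sigma}\}$ recur almost surely, from every initialization. Rounding the factors before multiplying them restores convergence for all $\beta\in(1/2,1]$. We also show that the same exponent can obstruct block SignSGD in exact arithmetic.

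**Key words.** CP decomposition, quantized gradients, scaling indeterminacy, stochastic approximation.

**MSC codes.** 15A69, 90C15, 65G50

## 1. Introduction

The CP decomposition represents a tensor as a sum of rank-one terms. For large tensors it is often computed by stochastic gradient descent (SGD) or by sampling sub-tensors [2, 3]. To exploit low-precision hardware, Yang, Shan and Zhang [1] round a sampled residual and a Khatri–Rao product to integers before multiplying them. They run SignSGD and then SGD with the leading factor rows frozen, and prove local linear convergence up to a noise floor for tensors of exact low rank. They also suggest using their gradient in other SGD-based CP algorithms.

The CP factors have a scaling indeterminacy, so there are more stationarity equations than effective unknowns. For the exact gradient the surplus equations are redundant, by the identity that keeps factors balanced under gradient flow [4]. Rounding a Khatri–Rao product destroys that identity. This has no effect at a zero residual. On noisy data, does the rounded gradient have a zero near the solution, and what does SGD do if it has none?

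General bounds for biased SGD do not answer this, since they assume global smoothness or bounded iterates [5, 6]. Finite steps, weight decay and sampling noise are known to move parameters along symmetry orbits [7, 8]. Drift along group orbits is a classical feature of non-gradient equivariant systems [9], and we borrow that viewpoint. Weight growth caused by biased rounding has been observed in transformers [10], and SignSGD has convex counterexamples [11]. To our knowledge, no earlier work derives a learning-rate threshold from rounding. The contributions are as follows.

- We prove that the mean rounded gradient typically has no zero near the solution, and we find the rates at which the factors diverge. This covers every rank at which the generic decomposition is nondegenerate and has fewer parameters than the tensor has entries.
- We prove that $1-1/m$ is the exact critical decay exponent. For $1/2<\beta\le1-1/m$, full-precision SGD converges locally, while rounded SGD fails at arbitrarily high precision.
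- We show that exchanging the order of rounding and multiplication removes the obstruction. We also exhibit the obstruction for block SignSGD.

These results do not contradict [1]. Freezing rows ties the factor norms to the rank-one terms and so prevents the drift. That normalization therefore has a second role besides providing strong convexity.

## 2. Preliminary

**Notation.** Norms are Euclidean or Frobenius unless marked otherwise. The mode-$i$ unfolding of $\mathcal M$ is $\mathcal M_{[i]}$, and $\otimes_i$ inserts a vector in mode $i$. A superscript $+$ denotes the next iterate. Learning rates $\alpha_s$ are deterministic, positive and bounded, with
$$\tau_s:=\sum_{l<s}\alpha_l\to\infty .$$

### 2.1. Tensors

Let $m\ge3$, $N=N_1\cdots N_m$ and $d=\sum_iN_i-m+1$. Factors $\Theta=(u_{ij})$, with $u_{ij}\in\mathbb R^{N_i}$ and $1\le j\le r$, define the terms $\mathcal X_j=\bigotimes_iu_{ij}$ and their sum $\mathcal X$.

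**Assumption 2.1.** We have $rd<N$, and the Jacobian of $\Theta\mapsto\mathcal X$ has rank $rd$ at generic $\Theta$.

By [1, Theorem 4.1], the rank condition holds up to an explicit rank of order $N/d$.

Fix $\Theta^*$ at which the rank is $rd$. When the terms are close to those of $\Theta^*$, write $u_{ij}=t_{ij}v_{ij}$, where $t_{ij}\in\mathbb R$ and $v_{ij}$ is a unit vector close to $v_{ij}^*=u^*_{ij}/\|u^*_{ij}\|$. Put
$$\lambda_j=\prod_it_{ij}>0,\qquad w_{ij}=\|u_{ij}\|^2,\qquad v_{-ij}=\bigotimes_{k\ne i}v_{kj}.$$
Let $P_v=\mathrm{Id}-vv^T$. The terms have local coordinates $z\in\mathbb R^{rd}$, with components
$$z_{ij}=P_{v^*_{ij}}v_{ij},\qquad z_j=\log(\lambda_j/\lambda_j^*).$$
Thus $\|z\|$ is comparable to $\max_j\|\mathcal X_j-\mathcal X_j^*\|$. Outside the chart we set $\|z\|=\infty$.

Let $J$ be the derivative of $z\mapsto\mathcal X$ at $0$, and let $\mathcal T$ be its range. The data tensor is
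$$\mathcal A=\mathcal X^*+\sigma\mathcal E,\qquad \mathcal E\perp\mathcal T,\quad\|\mathcal E\|=1,\quad\sigma>0 .$$
For small $\sigma$, the point $z=0$ is a strict local least-squares solution.

### 2.2. Precision Representations

For $b$-bit integers let $\varepsilon=1/(2^{b-1}-1)$ and
$$Q(y)=\varepsilon\|y\|_\infty\operatorname{round}\!\Big(\frac{y}{\varepsilon\|y\|_\infty}\Big),\qquad Q(0)=0 .$$
Ties are rounded away from zero, so $Q(ty)=tQ(y)$ for all real $t$.

## 3. Algorithms

### 3.1. Mixed-Precision Block Stochastic Gradient

Fix sample sizes $2\le n_i<N_i$, and let $\pi=\prod_in_i/N_i$. At each step, draw independent uniform subsets $I_i$ of size $n_i$, and let $\mathcal M=(\mathcal X-\mathcal A)(I_1,\dots,I_m)$. All factors are updated simultaneously by
$$u_{ij}^+(I_i)=u_{ij}(I_i)-\frac{\alpha_s}{\pi}\,\widehat{\mathcal M}_{[i]}\,Q\Big(\bigotimes_{k\ne i}u_{kj}(I_k)\Big).\tag{3.1}$$
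We set $\chi=0$ if $\widehat{\mathcal M}$ is $\mathcal M$ or its unbiased stochastic rounding to the grid of $Q$. We set $\chi=1$ if $\widehat{\mathcal M}=Q(\mathcal M)$.

This is the gradient of [1], with the floating-point stage treated as exact, no clipping, and one scale per Khatri–Rao column. The scale in [1] is shared by all columns, which is the same thing when $r=1$. No rows are frozen.

By homogeneity, (3.1) has the form
$$u_{ij}^+=t_{ij}(v_{ij}-\gamma_{ij}h_{ij}),\qquad\gamma_{ij}=\alpha_s/w_{ij},\tag{3.2}$$
where $h_{ij}$ depends only on $z$ and the random draws. Define the mean rounding error $R_{ij}(z)$ by
$$(v_{-ij}+\varepsilon R_{ij})(y)=\mathbb E\Big[Q\Big(\bigotimes_{k\ne i}v_{kj}(I_k)\Big)(y)\ \Big|\ y\in\prod_{k\ne i}I_k\Big].$$
Then $\|R_{ij}\|_\infty\le1/2$. Put $\mathcal D_{ij}=\lambda_jv_{ij}\otimes_iR_{ij}$. The conditional mean $\bar h(z)$ of $h$ satisfies
$$\bar h_{ij}=\lambda_j(\mathcal X-\mathcal A)_{[i]}(v_{-ij}+\varepsilon R_{ij})+O(\chi\varepsilon\|\mathcal X-\mathcal A\|),\tag{3.3}$$
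$$\langle v_{ij},\bar h_{ij}\rangle-\langle v_{kj},\bar h_{kj}\rangle=\varepsilon\langle\mathcal X-\mathcal A,\mathcal D_{ij}-\mathcal D_{kj}\rangle+O(\chi\varepsilon^2\|\mathcal X-\mathcal A\|).\tag{3.4}$$
The remainder in (3.4) has an extra factor $\varepsilon$ because the two modes pair the same $\widehat{\mathcal M}$ with tensors that differ by $O(\varepsilon)$.

For $\chi=0$, mode $i$ thus tries to make the residual orthogonal to $\mathcal X_j+\varepsilon\mathcal D_{ij}$. These are $m$ competing conditions on the single weight $\lambda_j$.

### 3.2. Rounding Before the Product

We propose to replace the last factor in (3.1) by
$$\bigotimes_{k\ne i}Q\big(u_{kj}(I_k)\big).\tag{3.5}$$
This is still a scaled integer vector, with at most $(m-1)b$ bits per entry. For matrices the two rules coincide.

## 4. Convergence Analysis

### 4.1. Absence of Stationary Points

Let $a_{ij}=\langle\mathcal E,\mathcal D_{ij}(0)\rangle$.

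**Assumption 4.1.** The following hold for some $\rho>0$.

1. The moduli of the entries of each $v^*_{ij}$ are at least $\rho$ and differ pairwise by at least $\rho$. Also $\rho\le\lambda_j^*\le1/\rho$, and the least singular value of $J$ is at least $\rho$.
2. For every sample, each number rounded in $Q(\bigotimes_{k\ne i}v^*_{kj}(I_k))$ has distance at least $\rho$ from $\mathbb Z+1/2$.
3. $|a_{ij}-a_{kj}|\ge\rho$ for all $j$ and all $i\ne k$.

This is the typical situation, with $\rho$ independent of the precision.

**Theorem 4.2.** *Under Assumption 2.1, draw $\Theta^*$ from any absolutely continuous law, and draw $\mathcal E$ uniformly from the unit sphere of $\mathcal T^\perp$. For every $\eta>0$ there is $\rho>0$ such that, for each sufficiently large $b$, Assumption 4.1 holds with probability at least $1-\eta$.*

*Proof.* See Appendix A. ∎

Through Section 4.3 we impose Assumption 4.1 and let $i_j$ be the mode minimizing $a_{ij}$. Constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $\rho$, $r$, the dimensions and the sample sizes. We assume that $\varepsilon$ and $\sigma$ are below such a constant. No relation between them is required.

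Let $G_{ij}=\lambda_j(\mathcal X-\mathcal A)_{[i]}v_{-ij}$ be the unrounded counterpart of $\bar h_{ij}$. Since $\mathcal E\perp\mathcal T$, Taylor expansion on $\|z\|\le c$ gives
$$\mathcal X-\mathcal A=-\sigma\mathcal E+Jz+O(\|z\|^2),\qquad\|\mathcal X-\mathcal A\|\ge\sigma,\tag{4.1}$$
$$G=Lz+O\big(\|z\|(\sigma+\|z\|)\big),\qquad\bar h=G+O\big(\varepsilon(\sigma+\|z\|)\big).\tag{4.2}$$
Here $(Lz)_{ij}=\lambda_j^*(Jz)_{[i]}v^*_{-ij}$. The components of $J^TJz$ are projections of those of $Lz$, so $\|Lz\|\ge c\|z\|$.

On the smaller ball $\|z\|\le c\varepsilon$, the positions of the maxima and the rounded integers in the Khatri–Rao columns do not change. Hence
$$\varepsilon R_{ij}\text{ and }\varepsilon\mathcal D_{ij}\text{ have first and second derivatives }O(1)\text{ on }\|z\|\le c\varepsilon.\tag{4.3}$$

**Proposition 4.3.** *The mean gradient $\bar h$ has no zero with $\|z\|\le c$.*

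*Proof.* At a zero, (4.2) gives $\|z\|=O(\varepsilon\sigma)$. By (4.1) and (4.3), the right side of (3.4) is then $-\varepsilon\sigma(a_{ij}-a_{kj}+O(\varepsilon+\sigma))$, which is nonzero. ∎

### 4.2. Convergence of Mixed-Precision SGD

#### 4.2.1. A Necessary Condition

For a small constant $c_0$, put
$$\delta_0=c_0\min\{\varepsilon,\ \sqrt{\varepsilon\sigma},\ \sigma/(\chi\varepsilon)\},$$
where the last entry is omitted if $\chi=0$.

**Theorem 4.4.** *For every initialization and every learning-rate sequence, the following hold almost surely for (3.1).*

*(a) If $\limsup_s\|z_s\|\le\delta_0$, then $\alpha_s\tau_s^{m-1}$ is bounded, and for all $j$ and all large $s$,*
$$w_{ij}\asymp\varepsilon\sigma\tau_s\quad(i\ne i_j),\qquad w_{i_jj}\asymp(\varepsilon\sigma\tau_s)^{1-m}.\tag{4.4}$$

*(b) If $z_s$ converges to a point of norm at most $c$, then that norm is $O(\varepsilon\sigma)$, (4.4) holds, and $\alpha_s\tau_s^{m-1}\to0$.*

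*Proof.* Write $\operatorname{Av}(y)=\tau_s^{-1}\sum_{l<s}\alpha_ly_l$. Since $\sum_l\alpha_l^2/\tau_{l+1}^2<\infty$, martingale convergence and Kronecker's lemma give $\operatorname{Av}(\xi)\to0$ almost surely for bounded martingale differences $\xi$. We apply this to $h-\bar h$, set to zero when $\|z\|>c$. Finitely many initial steps do not affect what follows.

Suppose $\limsup\|z_s\|\le\delta$ with $\delta>0$ small, and put $\omega=\delta(\sigma+\delta)$. All estimates are for large $s$.

*Step 1: relative step sizes.* By (3.2), $v_{ij}-\gamma_{ij}h_{ij}$ is a multiple of $v_{ij}^+$. At a coordinate $x\notin I_i$, the vector $h_{ij}$ vanishes, so the multiple is $v_{ij}(x)/v_{ij}^+(x)$. Therefore
$$\gamma_{ij}\|h_{ij}\|\le C\|z^+-z\|.\tag{4.5}$$

The indicator vectors of the $n_k$-subsets span $\mathbb R^{N_k}$, and the entries of $v_{kj}$ are bounded away from zero. Hence, for each $(i,j)$ and each current $z$, some sample gives an unrounded $h_{ij}$ of norm at least $c\|\mathcal X-\mathcal A\|$. Rounding changes it by $O(\varepsilon\|\mathcal X-\mathcal A\|)$, so $\|h_{ij}\|\ge c\sigma$ for that sample.

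That sample has probability at least $c$, and $\gamma_{ij}$ is determined before the draw. Apply the conditional Borel–Cantelli lemma at the times when $\gamma_{ij}$ exceeds a given rational number. With (4.5), this yields
$$\limsup_s\gamma_{ij}\le C\sigma^{-1}\limsup_s\|z_{s+1}-z_s\|.\tag{4.6}$$

*Step 2: time averages.* Dropping indices, we have exactly
$$u^+(u^+)^T-uu^T=-\alpha_s(hv^T+vh^T)+\alpha_s\gamma hh^T .$$
Here $\|h\|=O(\sigma+\delta)$, and $\gamma\|h\|^2=O(\omega)$ by (4.5). Summing gives $w/\tau_s=O(\sigma+\delta)$ and
$$(w/\tau_s)\,v^*v^{*T}=-\operatorname{Av}(\bar h)v^{*T}-v^*\operatorname{Av}(\bar h)^T+O(\omega).$$
Apply this to $v^*$, and separate the parts parallel and orthogonal to $v^*$. We obtain
$$\operatorname{Av}(\bar h_{ij})=-\frac{w_{ij}}{2\tau_s}v_{ij}^*+O(\omega).\tag{4.7}$$

*Step 3: the mean position.* Let $\zeta=\operatorname{Av}(z)$ and $\Delta=\|\operatorname{Av}(\bar h-G)\|$. The number $\langle v_{ij},G_{ij}\rangle=\langle\mathcal X-\mathcal A,\mathcal X_j\rangle$ does not depend on $i$. Thus (4.7) gives $(w_{ij}-w_{kj})/\tau_s=O(\Delta+\omega)$.

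Since $\prod_iw_{ij}=\lambda_j^2$, the smallest $w_{ij}$ in each term is bounded. So every $w_{ij}/\tau_s$ is $O(\Delta+\omega)$, and so is $\operatorname{Av}(G)$. By (4.2),
$$\|\zeta\|\le C(\Delta+\omega),\qquad\Delta\le C\varepsilon(\sigma+\delta).\tag{4.8}$$

If $\delta\le c\varepsilon$, then (4.3) lets us replace $\lambda_j\varepsilon R_{ij}$ in (3.3) by its value at $0$, at a cost $O(\omega)$. Averaging with (4.1) gives
$$\Delta\le C(\varepsilon\sigma+\varepsilon\|\zeta\|+\chi\varepsilon\delta+\omega).$$
Consequently $\|\zeta\|\le C(\varepsilon\sigma+\chi\varepsilon\delta+\omega)$.

*Step 4: the drift.* Take $\delta=\delta_0$. Average (3.4), and use (4.1), (4.3), (4.7) and the last bound on $\zeta$. This gives
$$\frac{w_{ij}-w_{kj}}{2\tau_s}=\varepsilon\sigma(a_{ij}-a_{kj})+O(\varepsilon^2\sigma+\chi\varepsilon^2\delta_0+\omega).$$
The remainder is $O((\varepsilon+c_0)\varepsilon\sigma)$, and so is at most $\rho\varepsilon\sigma/2$. Together with $\prod_iw_{ij}\asymp1$, this proves (4.4). Applying (4.6) to $i=i_j$ completes (a).

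For (b), suppose the limit is nonzero, and let $\delta$ be its norm. Then $\|\zeta\|\to\delta$, and (4.8) gives $\delta\le C(\varepsilon+\delta)(\sigma+\delta)$. Hence $\delta\le C\varepsilon\sigma\le\delta_0$. Part (a) therefore applies, as it does for a zero limit. The right side of (4.6) is now zero, so $\alpha_s\tau_s^{m-1}\to0$. ∎

#### 4.2.2. A Sufficient Condition

We use the Robbins–Siegmund theorem [12]: if nonnegative adapted sequences satisfy $\mathbb E_sY_{s+1}\le Y_s-A_s+B_s$ and $\sum B_s<\infty$, then almost surely $Y_s$ converges and $\sum A_s<\infty$.

**Lemma 4.5.** *Let $\xi_s$ be martingale differences bounded by $K$. Let $\nu_s\in[0,1]$ be deterministic, with $\sum\nu_s=\infty$ and $\sum\nu_s^{q+1}<\infty$ for an integer $q\ge1$. Set $Z_0=0$ and $Z_{s+1}=(1-\nu_s)Z_s+\nu_s\xi_s$. Then $Z_s\to0$ almost surely, and*
$$\mathbb P\big(\sup_s|Z_s|\ge\kappa\big)\le C_{q,K}\,\kappa^{-2q}\sum_s\nu_s^{q+1}.$$

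*Proof.* The binomial theorem and Young's inequality give
$$\mathbb E_sZ_{s+1}^{2q}\le(1-\nu_s)Z_s^{2q}+C_{q,K}(\nu_s^2Z_s^{2q-2}+\nu_s^{2q})\le(1-\nu_s/2)Z_s^{2q}+C'_{q,K}\nu_s^{q+1}.$$
Apply the maximal inequality to the nonnegative supermartingale $Z_s^{2q}+C'_{q,K}\sum_{l\ge s}\nu_l^{q+1}$. By [12], $Z_s^{2q}$ converges and $\sum\nu_sZ_s^{2q}<\infty$, so the limit is zero. ∎

Call an initialization *admissible* if $w_{1j}=\dots=w_{mj}$ for every $j$ and $\|z_0\|\le c\min\{\varepsilon,\sigma\}$. The least-squares solution with balanced factors is an example.

**Theorem 4.6.** *Let $\chi=0$ and $\alpha_s=\alpha\alpha_s'$, where for some finite $q$,*
$$\sum_s\Big[\alpha_s'\Big(1+\sum_{l<s}\alpha_l'\Big)^{m-1}\Big]^q<\infty .$$
*There is a point $z^\circ=O(\varepsilon\sigma)$ such that, from any admissible initialization, $\mathbb P(z_s\to z^\circ)\to1$ as $\alpha\to0$.*

*Proof.* The argument uses two time scales, in the spirit of [13], although here the iteration generates them itself. For a small constant $c_1$, put
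$$B=\{\|z\|\le c_1\min(\varepsilon,\sigma)\},\qquad W_s=1+\varepsilon\sigma\tau_s,\qquad\Gamma_s=\alpha_sW_s^{m-1}.$$
Then $\Gamma_s\to0$, and $\sum_s\Gamma_s^q\to0$ as $\alpha\to0$. On $B$ we have $h=O(\sigma)$. The letter $\xi$ denotes various bounded martingale differences, set to zero from the stopping time $T$ defined below.

*Step 1: the limit point.* Define $F:B\to\mathbb R^{rd}$ by
$$F_{ij}=P_{v_{ij}^*}P_{v_{ij}}\bar h_{ij},\qquad F_j=\langle v_{i_jj},\bar h_{i_jj}\rangle .$$
By (3.3) and (4.3), $F=\widetilde J(z)^T(\mathcal X-\mathcal A)$, where $\widetilde J=J+O(\varepsilon)$ has bounded derivatives. Hence
$$F(0)=O(\varepsilon\sigma),\qquad DF=J^TJ+O(\varepsilon+\sigma).\tag{4.9}$$
The map $z\mapsto z-cF(z)$ is therefore a contraction of $B$ into itself. Its fixed point is a zero $z^\circ=O(\varepsilon\sigma)$ of $F$.

*Step 2: the norms.* We have $w^+=w-2\alpha_s\langle v,h\rangle+\alpha_s\gamma\|h\|^2$. On $B$, if all $\gamma_{ij}\le C\Gamma_s$ and $\alpha$ is small, (3.4) shows that the increment of $w_{ij}-w_{kj}$ is
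$$2\alpha_s\varepsilon\sigma(a_{ij}-a_{kj}+e)+\alpha_s\xi_s,\qquad|e|\le\rho/2 .$$
Let $T$ be the first time that $z_s\notin B$, or that one of these sums $\sum_{l<s}\alpha_l\xi_l$ exceeds $\rho W_s/4$ in modulus. We claim that for $s<T$,
$$w_{ij}\asymp W_s\quad(i\ne i_j),\qquad w_{i_jj}\asymp W_s^{1-m}.\tag{4.10}$$

Argue by induction. The bounds at earlier times give $\gamma_{ij}\le C\Gamma_l$ for $l<s$. So all differences $w_{ij}-w_{kj}$ are $O(W_s)$, and $\prod_iw_{ij}\asymp1$ gives $w_{ij}\le CW_s$. If $W_s\le2$, the product relation supplies the lower bounds. If $W_s\ge2$, then for $i\ne i_j$,
$$w_{ij}\ge\rho(W_s-1)-\rho W_s/4\ge\rho W_s/4,$$
and the product relation determines the order of $w_{i_jj}$. This proves (4.10). It extends to $s=T$ because relative steps are small.

*Step 3: the terms.* Put $w_j=(\sum_iw_{ij}^{-1})^{-1}$ and $\theta_{ij}=w_j/w_{ij}$. Expanding (3.2) gives
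$$v_{ij}^+=v_{ij}-\gamma_{ij}P_{v_{ij}}h_{ij}+O(\gamma_{ij}^2\sigma^2),$$
$$z_j^+=z_j-\frac{\alpha_s}{w_j}\Big(\sum_i\theta_{ij}\langle v_{ij},h_{ij}\rangle+O(\Gamma_s\sigma^2)\Big).$$
Let $x=z-z^\circ$, and let $\ell$ range over the component labels $ij$ and $j$. Since $\theta_{ij}=O(W_s^{-m})$ for $i\ne i_j$, (3.4) gives
$$x_\ell^+=x_\ell-\frac{\alpha_s}{w_\ell}(F_\ell+\xi_\ell+e_\ell),\qquad\|e_\ell\|\le C(\varepsilon\sigma W_s^{-m}+\Gamma_s\sigma^2).$$
Also $|w_\ell^+-w_\ell|\le C\sigma\alpha_s$. Therefore
$$w_\ell^+\|x_\ell^+\|^2\le w_\ell\|x_\ell\|^2-2\alpha_s\langle x_\ell,F_\ell+\xi_\ell+e_\ell\rangle+C\alpha_s(\sigma\|x_\ell\|^2+\Gamma_s).\tag{4.11}$$

Call the labels $i_jj$ and $j$ *fast*, and the others *slow*. Define
$$\Lambda_s=W_s^{-1}\sum_\ell w_\ell\|x_\ell\|^2,\qquad\Lambda_s'=W_s^{m-1}\sum_{\ell\text{ fast}}w_\ell\|x_\ell\|^2 .$$
By (4.10), $c\|x_{\rm slow}\|^2\le\Lambda_s\le C\|x\|^2$ and $\Lambda_s'\asymp\|x_{\rm fast}\|^2$. By (4.9),
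$$\langle x,F\rangle\ge c\|x\|^2,\qquad\langle x_{\rm fast},F_{\rm fast}\rangle\ge c\|x_{\rm fast}\|^2-C\|x_{\rm slow}\|^2 .$$

Sum (4.11) over all labels, and then over the fast labels. Use Young's inequality and $1\le W_{s+1}/W_s\le1+\varepsilon\sigma\Gamma_s$. With $f_s=\varepsilon^2\sigma^2W_s^{-2m}+\Gamma_s$, we obtain
$$\Lambda_{s+1}\le(1-\nu_s)\Lambda_s+\nu_s(Cf_s+\xi_s),\qquad\nu_s=c\alpha_s/W_s,$$
$$\Lambda'_{s+1}\le(1-\nu'_s)\Lambda'_s+\nu'_s(C\Lambda_s+Cf_s+\xi'_s),\qquad\nu'_s=c\Gamma_s .$$

*Step 4: conclusion.* Apply Lemma 4.5 to the noise in these two recursions. Apply it also to the quantities $W_s^{-1}\sum_{l<s}\alpha_l\xi_l$ of Step 2, whose step sequence is $\varepsilon\sigma\alpha_s/W_{s+1}$. All three step sequences are nonsummable and $O(\Gamma_s)$. With probability tending to one as $\alpha\to0$, all these noise processes stay below $\varepsilon^2\sigma^2$ and tend to zero.

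On that event, $\|x_s\|^2\le C(\|x_0\|^2+\varepsilon^2\sigma^2)$ for $s\le T$. For admissible initializations this keeps $z_s$ in $B$, so $T=\infty$. Since $f_s\to0$, we get first $\Lambda_s\to0$ and then $\Lambda_s'\to0$. ∎

**Corollary 4.7.** *Let $\chi=0$ and $\alpha_s=\alpha(s+1)^{-\beta}$ with $0\le\beta\le1$.*

1. *If $\beta>1-1/m$, the conclusion of Theorem 4.6 holds.*
2. *If $\beta\le1-1/m$, then for every $\alpha>0$ and every initialization, almost surely $z_s$ has no limit of norm at most $c$.*
3. *If $\beta<1-1/m$, then moreover $\limsup_s\|z_s\|>c_0\min\{\varepsilon,\sqrt{\varepsilon\sigma}\}$ almost surely.*

*Proof.* The quantity $\alpha_s\tau_s^{m-1}$ has order $s^{m-1-m\beta}$ for $\beta<1$, and order $s^{-1}\log^{m-1}s$ for $\beta=1$. Apply Theorems 4.4 and 4.6. ∎

When $\sigma\le\varepsilon$, crossing the threshold changes the error from $O(\varepsilon\sigma)$ to at least $c_0\sqrt{\varepsilon\sigma}$. For $\sigma\ll\varepsilon$, the latter is much larger than the noise itself.

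### 4.3. Convergence with Rounded Factors

The next theorem shows that the obstruction comes from rounding after the product. Its full-precision case is in line with known results on SGD near manifolds of minimizers [14].

**Theorem 4.8.** *Let $\chi=0$, and use either (3.5) or the exact Khatri–Rao product. Let $\alpha_s=\alpha\alpha_s'$ with $\sum_s(\alpha_s')^2<\infty$. From any admissible initialization, with probability tending to one as $\alpha\to0$, the factors converge and their limit has $\|z\|=O(\varepsilon\sigma)$.*

*Proof.* Let $\bar v_{kj}(y)=\mathbb E[Q(v_{kj}(I_k))(y)\mid y\in I_k]$, or $\bar v_{kj}=v_{kj}$ in the exact case. Since the $I_k$ are independent,
$$\bar h_{ij}=\lambda_j(\mathcal X-\mathcal A)_{[i]}\bigotimes_{k\ne i}\bar v_{kj}.$$
Hence $\langle\bar v_{ij},\bar h_{ij}\rangle$ does not depend on $i$.

Up to sign, the numbers rounded in (3.5) are among those in Assumption 4.1(2). So (4.9) still holds, and $F$ has a zero $z^\circ=O(\varepsilon\sigma)$. There, each $\bar h_{ij}$ is parallel to $v_{ij}$, and $\bar h_{i_jj}=0$. As $\langle\bar v_{ij},v_{ij}\rangle\ne0$, it follows that $\bar h(z^\circ)=0$.

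Let $F^\theta$ be $F$ with $F_j$ replaced by $\sum_i\theta_{ij}\langle v_{ij},\bar h_{ij}\rangle$. It vanishes at $z^\circ$ and satisfies (4.9) uniformly in $\theta$. Put $H_\theta=DF^\theta(z^\circ)$.

Stop when $z$ leaves $B$ or some $w_{ij}$ has changed by a factor of two. The computation (4.11), applied to $F^\theta$, shows that $\Lambda=\sum_\ell w_\ell\|x_\ell\|^2$ satisfies
$$\Lambda^+\le\Lambda-c\alpha_s\|x\|^2+C\alpha_s^2+\alpha_s\xi_s.\tag{4.12}$$

Let $K$ be the derivative of $(2\langle v_{ij},\bar h_{ij}\rangle)_{ij}$ at $z^\circ$. The conditional mean increments of $w=(w_{ij})$ and of $x$ are, respectively,
$$-\alpha_sKx\qquad\text{and}\qquad-\alpha_s\operatorname{diag}(w_\ell)^{-1}H_\theta x,$$
up to $O(\alpha_s\|x\|^2+\alpha_s^2)$. The linear terms therefore cancel in
$$\psi=w-KH_\theta^{-1}\operatorname{diag}(w_\ell)\,x .$$
The matrix multiplying $x$ is smooth in $w$. So $\psi$ has increments $O(\alpha_s)$, with conditional mean $O(\alpha_s\|x\|^2+\alpha_s^2)$.

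The martingale parts of $\psi$ and of (4.12) have variance $O(\sum\alpha_s^2)$. They converge, and their suprema tend to zero in probability as $\alpha\to0$. Hence, with probability tending to one, the three quantities
$$\sup_s\Lambda_s,\qquad\sum_s\alpha_s\|x_s\|^2,\qquad\sup_s\|\psi_s-\psi_0\|$$
are at most $C\|x_0\|^2+o(1)$. Then the process never stops, and $\psi_s$ converges. By [12], $\Lambda_s$ converges, and its limit is zero because $\sum\alpha_s=\infty$. Thus $z_s$ and $w$ converge. Relative steps are small, so no $t_{ij}$ changes sign, and the factors converge. ∎

### 4.4. Convergence of SignSGD

Taking signs also makes the modes disagree, because each mode then tracks a median of its own. We show this for the rank-one fit of a constant tensor with skewed noise. Arithmetic is exact, and the update is
$$u_i^+(I_i)=u_i(I_i)-\alpha_s\operatorname{sign}\Big(\mathcal M_{[i]}\bigotimes_{k\ne i}u_k(I_k)\Big).$$

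**Theorem 4.9.** *Fix $K>1$ and sample sizes with $n_1\ge2n_i$ for all $i\ge2$. Let $N_1=\dots=N_m=N_0$, and let $\mathcal A$ have independent exponential entries of mean one. With probability tending to one as $N_0\to\infty$, the tensor $\mathcal A$ has the following property.*

*For every initialization and every learning-rate sequence, almost surely, if $\mathcal X_s$ converges to a tensor with entries in $[1/K,K]$, then $\|u_2\|,\dots,\|u_m\|$ grow linearly in $\tau_s$, and $\alpha_s\tau_s^{m-1}\to0$.*

*Proof.* Constants here depend only on $K$ and the sample sizes. Let $k_i=\prod_{l\ne i}n_l$, and let $\mu_i$ be the median of the mean of $k_i$ standard exponentials. The median of the Gamma$(k,1)$ law lies in $(k-1/3,\,k-1+\log2]$ for integers $k\ge1$ [15]. Since $k_i\ge2k_1$, we get $\mu_1<\mu_i$ for $i\ge2$.

Consider numbers $a$ and vectors $p_1,\dots,p_m$ with values in a fixed compact subinterval of $(0,\infty)$. For mode $i$ and row $x$, put $p_I=\bigotimes_{l\ne i}p_l(I_l)$ and
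$$\widehat\Phi_{ix}(a,p)=\mathbb E_I\operatorname{sign}\big(a-\langle\mathcal A_{x,I},p_I\rangle/\|p_I\|^2\big),$$
where $\mathcal A_{x,I}$ is the sampled part of slice $x$. Its expectation $\Phi_i(a,p)$ over $\mathcal A$ does not depend on $x$, and $c\le\partial_a\Phi_i\le C$.

Fix a small $\eta>0$. One entry of $\mathcal A$ changes $\widehat\Phi_{ix}$ by at most $2k_i/N_0^{m-1}$. By McDiarmid's inequality, a deviation of size $\eta$ has probability at most $2\exp(-c\eta^2N_0^{m-1})$. A maximum-norm $\eta$-net for $(a,p)$ has $\exp(O(N_0\log(1/\eta)))$ points.

Since $\mathcal A>0$, moving $p$ to the net changes each quotient by a factor $1+O(\eta)$. A union bound, using $m\ge3$, and monotonicity in $a$ show that, with probability tending to one,
$$\sup_{i,x,a,p}|\widehat\Phi_{ix}(a,p)-\Phi_i(a,p)|=O(\eta).\tag{4.13}$$

Now suppose $\mathcal X_s$ converges as stated. Write $u_i=t_ip_i^s$, with $\prod_it_i=1$ and $p_i^s\to p_i\in[K^{-2},K^2]^{N_0}$. As in (4.5), the unsampled coordinates force $\|u_i^+-u_i\|/|t_i|\to0$. The signs of the $t_i$ are thus eventually constant, and by symmetry we may take them positive.

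Sum the updates, and use (4.13) and the martingale law of large numbers from Theorem 4.4. For large $s$ and all $i,x$,
$$\Phi_i(p_i(x),p)+\kappa_i\,p_i(x)=O(\eta),\qquad\kappa_i=\frac{N_0t_i}{n_i\tau_s}\ge0 .$$
The function $a\mapsto\Phi_i(a,p)+\kappa_ia$ has slope at least $c$. So each $p_i$ is constant up to $O(\eta)$, and all entries of the limit equal some number $\mu$ up to $O(\eta)$. It follows that
$$\Psi_i(\mu)+\kappa_ip_i(x)=O(\eta),$$
where $\Psi_i(\mu)$ is the expected sign of $\mu$ minus the mean of $k_i$ exponentials.

The case $i=1$ gives $\mu\le\mu_1+O(\eta)$. For small $\eta$, this implies $\Psi_i(\mu)\le-c$, and hence $\kappa_i\asymp1$, for $i\ge2$. Thus $t_i\asymp\tau_s/N_0$ for $i\ge2$, and $t_1\asymp(\tau_s/N_0)^{1-m}$.

Finally, (4.13) shows that a sampled sign is zero with conditional probability $O(\eta)$. The relative steps tend to zero, so the conditional Borel–Cantelli lemma gives $\alpha_s/t_1\to0$. ∎

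## 5. Conclusion

On noisy data, rounding the Khatri–Rao columns to nearest typically removes every stationary point near the least-squares solution. The factors then drift along the scaling indeterminacy, and the effective learning rate becomes $\alpha_s(\varepsilon\sigma\tau_s)^{m-1}$. This gives the critical exponent $1-1/m$. Rounding before the product restores convergence throughout the usual range of exponents.

The results are asymptotic. The constants depend on the dimensions, and the drift becomes visible only when $\tau_s$ reaches order $1/(\varepsilon\sigma)$. We have not treated a shared scale when $r>1$, and we have not shown that the lower bound in Corollary 4.7(3) is attained. For SignSGD we proved necessity only, and for one family of tensors.

## Appendix A. Proof of Theorem 4.2

We first find a rounding error that has a component normal to $\mathcal T$. We then show that the rounding errors are asymptotically independent.

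**Lemma A.1.** *Let $i\ne k$ and $N_i\le N_k$. For generic $\Theta^*$, we have $v^*_{ij}\otimes_ie_y\notin\mathcal T$ for every $j$ and every multi-index $y$ of the modes other than $i$.*

*Proof.* Let $P=\prod_{l\ne i,k}N_l$. Since $m\ge3$, we have $P\ge2$, and so
$$d\le2N_k+P-2\le N_kP=N/N_i .$$
On the set where the Jacobian has rank $rd$, membership in $\mathcal T$ is an algebraic condition. If the lemma failed, one such membership would hold on that whole set. Permuting coordinates and terms, it would hold for all $j$ and $y$. Thus $\mathcal T\supset S\otimes_i\mathbb R^{N/N_i}$, where $S=\operatorname{span}_jv_{ij}^*$.

If $r\ge N_i$, this contradicts $rd<N$. If $r<N_i$, then $\mathcal T$ also contains $S^\perp\otimes_i\operatorname{span}_jv^*_{-ij}$. Generically both spans have dimension $r$, so $rd\ge rN/N_i+r(N_i-r)$. This contradicts $d\le N/N_i$. ∎

*Proof of Theorem 4.2.* Condition 1 does not involve $\varepsilon$, and its probability tends to one as $\rho\to0$.

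Condition on the signs of the entries of $\Theta^*$ and on the ordering of their moduli within each factor. There are finitely many cases. In each case, the position $y^*$ of the maximum of each sampled Khatri–Rao column is fixed. The number rounded at $y^*$ is the integer $\pm1/\varepsilon$. At $y\ne y^*$ it is
$$\pm\frac1\varepsilon\prod_{l\ne i}\frac{u^*_{lj}(y_l)}{u^*_{lj}(y_l^*)}.$$
List the distinct nonconstant Laurent monomials that occur as $\phi_1,\dots,\phi_M$.

A nontrivial integer combination of the $\phi_l$ is a nonconstant rational function, so its law is absolutely continuous. This remains true after weighting by any bounded function of $(\Theta^*,\mathcal E)$. Apply the Riemann–Lebesgue lemma to each such combination. As $\varepsilon\to0$, the phases $\phi_l/\varepsilon\bmod1$ converge in law, jointly with $(\Theta^*,\mathcal E)$, to independent uniform variables that are independent of $(\Theta^*,\mathcal E)$. In particular, the probability of condition 2 tends to $(1-2\rho)^M$.

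For condition 3, fix $j$ and $i\ne k$, with $N_i\le N_k$. By the definition of $R_{ij}$,
$$a_{ij}-a_{kj}=\sum_{l=1}^Mc_l(\Theta^*,\mathcal E)\big(\operatorname{round}(\phi_l/\varepsilon)-\phi_l/\varepsilon\big),$$
where the coefficients $c_l$ are continuous and do not depend on $\varepsilon$.

Let $y^*$ be the position of the largest modulus in $v^*_{-ij}$, and let $y$ differ from $y^*$ in every mode other than $i$. Since all $n_l\ge2$, some sample contains both. The corresponding monomial determines $y$ and involves mode $k$. It therefore occurs in $R_{ij}$ only at the entry $y$, and does not occur in $R_{kj}$.

Its coefficient is a nonzero multiple of $\langle\mathcal E,v_{ij}^*\otimes_ie_y\rangle$, which is almost surely nonzero by Lemma A.1. The displayed sum is an almost everywhere continuous function of $(\Theta^*,\mathcal E)$ and the phases. Hence $a_{ij}-a_{kj}$ converges in law to a variable with no atom at zero. A union bound over $(i,k,j)$, followed by $\rho\to0$, completes the proof. ∎

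## References

[1] Z. Yang, J. Shan, and Z. Zhang, *Hardware-efficient mixed-precision CP tensor decomposition*, arXiv:2209.04003, 2022.

[2] T. G. Kolda and D. Hong, *Stochastic gradients for large-scale tensor decomposition*, SIAM J. Math. Data Sci., 2 (2020).

[3] N. Vervliet and L. De Lathauwer, *A randomized block sampling approach to canonical polyadic decomposition of large-scale tensors*, IEEE J. Sel. Top. Signal Process., 10 (2016).

[4] S. S. Du, W. Hu, and J. D. Lee, *Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced*, NeurIPS, 2018.

[5] A. Ajalloeian and S. U. Stich, *On the convergence of SGD with biased gradients*, arXiv:2008.00051, 2020.

[6] V. B. Tadić and A. Doucet, *Asymptotic bias of stochastic gradient search*, Ann. Appl. Probab., 27 (2017).

[7] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins, and H. Tanaka, *Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics*, ICLR, 2021.

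[8] L. Ziyin, M. Wang, H. Li, and L. Wu, *Parameter symmetry and noise equilibrium of stochastic gradient descent*, NeurIPS, 2024.

[9] M. Krupa, *Bifurcations of relative equilibria*, SIAM J. Math. Anal., 21 (1990).

[10] H. Qiu and Q. Yao, *Why low-precision transformer training fails: An analysis on flash attention*, arXiv:2510.04212, 2025.

[11] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, *Error feedback fixes SignSGD and other gradient compression schemes*, ICML, 2019.

[12] H. Robbins and D. Siegmund, *A convergence theorem for non negative almost supermartingales and some applications*, in Optimizing Methods in Statistics, Academic Press, 1971.

[13] V. S. Borkar, *Stochastic approximation with two time scales*, Systems Control Lett., 29 (1997).

[14] B. Fehrman, B. Gess, and A. Jentzen, *Convergence rates for the stochastic gradient descent method for non-convex objective functions*, J. Mach. Learn. Res., 21 (2020).

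[15] K. P. Choi, *On the medians of gamma distributions and an equation of Ramanujan*, Proc. Amer. Math. Soc., 121 (1994).
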